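# General lower bounds for evolutionary algorithms from one blind run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolutionary algorithms that only compare fitness values converge at best linearly in the number of comparisons, with a constant that tends to 1 as the dimension grows. Teytaud and Gelly [11] derived this from their entropy theorem, which covers every randomized algorithm receiving one of finitely many answers per epoch. We give a simpler proof of that theorem. Run the algorithm on random answers, without any fitness. This single run must land near every point of the domain with a definite probability, and the probabilities of disjoint events add up to at most 1. No constant is lost, and the bounds for comparisons, areas and fitness evaluations follow in the same way.

## 1 Introduction

A comparison-based algorithm learns about the fitness through a sequence of answers, each taken from a finite set. The entropy theorem [11, Theorem 1] says that reaching precision $\epsilon$ with probability $1-\delta$ requires at least $(1-\delta)N(\epsilon)$ possible answer sequences, where $N(\epsilon)$ is a packing number of the domain. This paper contains:

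- a proof of this theorem from a one-line inequality (Theorem 1);
- a treatment of packings whose balls touch, a boundary case that [11] passes over;
- the resulting bounds on the numbers of comparisons and of fitness evaluations (Corollaries 2, 2' and 3).

The argument is this. Suppose there are $M$ possible answer sequences, and feed the algorithm one of them, chosen uniformly. Whatever the fitness, the guess is right with probability $1/M$. So this *blind run* ends within $\epsilon$ of any prescribed point with probability at least $(1-\delta)/M$. There is therefore room for at most $M/(1-\delta)$ disjoint balls of radius $\epsilon$.

The proof in [11] draws a random fitness, freezes the answers, and averages over both the fitness and the algorithm. It then bounds a supremum over answers by a sum, exchanges that sum with an expectation, and returns from the average case to the worst case.

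The shortest earlier argument known to us is the decision-tree count associated with Yao's principle [12]. It is used for search heuristics in [3, 4, 6] and recently for comparison oracles in [2, 10]. One runs the algorithm on all the fitnesses of a packing with a common seed, freezes the seed, counts how many of these runs can succeed, and averages back over seeds and fitnesses.

The proof below compares one true run with one blind run. It needs no random fitness, no reduction to deterministic algorithms and no double count over seeds and fitnesses. The decision-tree argument is already short, so the saving over it is modest and consists in removing these steps.

Guessing the answers is not our idea. It is a standard way of removing the communication from a protocol; see [8, Lemma 1], [1, Section 6.1], and the zero-communication protocols of [7]. Our lemma is also a close relative of Nayak's decoding bound [9] and of the description-length bound in [5]. What we contribute is its use as a proof of the entropy theorem, which we have not seen elsewhere. No cited result is used in the proofs.

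## 2 General framework

We use the model of [11]. The domain $D$ lies in a metric space with distance $\operatorname{dist}$. The family $Fit\subset\mathbb R^D$ is such that each $fit\in Fit$ has a unique minimizer $fit^*$, and every point of $D$ is the minimizer of some member of $Fit$.

An algorithm has finite nonempty answer sets $K_1,K_2,\dots$, initial states $s_1,t_1$, and possibly stochastic maps $g_i,f,h$. Epoch $i$ computes

1. the answer and the archive, $(r_i,t_{i+1})=g_i(s_i,t_i)$, with $r_i\in K_i$;
2. the next state, $s_{i+1}=f(s_i,r_i)$;
3. the proposed point, $x_i=h(s_i)$.

**How evolutionary algorithms fit.** The map $g_i$ evaluates individuals, stores their values in $t_{i+1}$, and reports a comparison, a selection or a ranking as $r_i$. The map $f$ performs mutation and recombination.

**What is assumed.** The maps $g_i$ may use the fitness in any way, while $s_1$, $f$ and $h$ have no access to it. State spaces and computation times are arbitrary. All random choices are functions of a seed $\omega$ whose law does not depend on the fitness, and all maps are measurable. If $f$ or $h$ is unspecified after answers that no fitness could produce, give it a fixed default value there.

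**Packings.** Fix $\epsilon>0$, and let $B(a)$ be the closed ball of radius $\epsilon$ around $a$. A *packing* is a finite subset of $D$ whose points are at mutual distances $\ge 2\epsilon$. It is *strict* if these distances are $>2\epsilon$. The (strict) packing number is the supremum of the sizes of (strict) packings.

## 3 Lower bounds in terms of comparisons

Fix $n$ and put $M=\prod_{i<n}|K_i|$. Draw $u=(u_1,\dots,u_{n-1})$ uniformly from $K_1\times\dots\times K_{n-1}$, independently of $\omega$. The *blind run* uses the seed $\omega$, skips step 1, and takes $u_i$ in place of $r_i$. Let $y$ be its $n$-th proposed point. Since no $g_i$ is called, **$y$ does not depend on the fitness**.

**Blind-run lemma.** *For every fitness and every measurable set $A$,*
$$P(y\in A)\ \ge\ P(x_n\in A)/M .$$

**Proof.** Let $r=(r_1,\dots,r_{n-1})$ be the answers of the true run. If $u=r$, then $y=x_n$. As $u$ is uniform on $M$ values and independent of $(r,x_n)$,
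$$P(y\in A)\ \ge\ P(u=r,\ x_n\in A)\ =\ P(x_n\in A)/M. \qquad\square$$

**Theorem 1 (entropy theorem of Teytaud and Gelly).** *Let $0\le\delta<1$, and suppose that $P(\operatorname{dist}(x_n,fit^*)\le\epsilon)\ge1-\delta$ for every $fit\in Fit$. Let $N(\epsilon)$ be either*

- *(i) the strict packing number, for an arbitrary metric; or*
- *(ii) the packing number, for the Euclidean metric, provided $|K_n|\ge2$.*

*Then $\prod_{i\le n}|K_i|\ge(1-\delta)N(\epsilon)$. Equivalently, when $K'_n=\big(\prod_{i\le n}|K_i|\big)^{1/n}>1$,*
$$n\ \ge\ \left\lceil\frac{\log(1-\delta)}{\log K'_n}+\frac{\log N(\epsilon)}{\log K'_n}\right\rceil .$$

**Proof.** Every $a\in D$ is the minimizer of some fitness, so the lemma gives
$$P(y\in B(a))\ \ge\ (1-\delta)/M .$$
Add these inequalities over the $N$ points of a packing. In case (i) the balls are disjoint, so $N(1-\delta)/M\le1\le|K_n|$.

In case (ii) two balls can meet only at the midpoint of their centres. Hence no point lies in three balls, and $N(1-\delta)/M\le2\le|K_n|$. $\square$

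This completes the proof. The rest of the paper discusses the statement and draws consequences.

**Why there are two cases.** Case (ii) has the conventions stated in [11]: Euclidean error at most $\epsilon$, and separation at least $2\epsilon$. It also covers packings in the supremum norm with Euclidean error, since these are Euclidean packings. The proof in [11] treats the balls as disjoint, which is case (i). When balls may touch, dropping either condition in (ii) makes the statement false:

- *The metric.* Take $D=[0,1]^3$ with the supremum norm, $\epsilon=1/2$, $n=1$ and $|K_1|=2$. Proposing the centre always succeeds, and the eight vertices form a packing. The bound $2\ge8(1-\delta)$ fails for $\delta<3/4$.
- *The last answer set.* Take $D=[0,1]$, the fitnesses $x\mapsto|x-a|$, $\epsilon=1/4$, $n=2$, $|K_1|=2$ and $|K_2|=1$. Propose $x_2=1/4$ if $fit(0)\le fit(1)$, and $x_2=3/4$ otherwise. This always succeeds, and $\{0,1/2,1\}$ is a packing. The bound $2\ge3(1-\delta)$ fails for $\delta<1/3$.

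**The average case.** By the lemma, the success probability on $fit$ is at most $M\,P(y\in B(fit^*))$. If $fit^*$ is uniform on a packing of size $N$, as in (i) or (ii), the same sum bounds the mean of this quantity by $M|K_n|/N$. Thus the entropy lemma of [11], which assumes success only on average, follows as well.

**Corollary 2 (number of comparisons).** *Let $N(\epsilon)$ be the packing number for any metric. Suppose that an algorithm accesses the fitness only through $n_c$ two-valued comparisons, and returns a point $x$ with $P(\operatorname{dist}(x,fit^*)<\epsilon)\ge1-\delta$ for every $fit\in Fit$. Then*
$$n_c\ge\log_2(1-\delta)+\log_2N(\epsilon).$$

**Proof.** Use one epoch per comparison, so that $x=x_{n_c+1}$ and $M=2^{n_c}$. The open balls of radius $\epsilon$ around the points of a packing are disjoint. By the lemma, each contains $y$ with probability at least $(1-\delta)2^{-n_c}$. $\square$

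**Corollary 2' (areas).** *Let $\nu$ be a probability measure on $D$. Suppose that at epoch $n$ the map $h$ returns a set $V\subset D$ with $\nu(V)\le v$, membership being jointly measurable in the point and the seed. If $P(fit^*\in V)\ge1-\delta$ for every $fit\in Fit$, then $Mv\ge1-\delta$. In particular, after $n_c$ two-valued comparisons,*
$$n_c\ge\log_2(1-\delta)+\log_2(1/v).$$

**Proof.** Make $h$ return the empty set in place of any set of measure greater than $v$; this changes no true run. Let $W$ be the set returned by the blind run. The proof of the lemma does not depend on the nature of the output, so $P(a\in W)\ge(1-\delta)/M$ for each $a\in D$. Integrating over $a$ gives $v\ge E\,\nu(W)\ge(1-\delta)/M$. $\square$

**Continuous case: convergence is at best linear.** Let $D=[0,1]^d$, with the supremum or Euclidean norm, and assume the success hypothesis of Theorem 1. The set $V=B(x_n)\cap D$ has volume at most $(2\epsilon)^d$, so Corollary 2' gives
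$$\epsilon\ \ge\ \frac12\left(\frac{1-\delta}{M}\right)^{1/d}. \tag{1}$$
With $M=2^{n_c}$, the constant of linear convergence per comparison is at least $2^{-1/d}\ge1-(\ln2)/d$.

The factor $1/2$ in (1) is optimal for the supremum norm. On the functions $x\mapsto\|x-a\|_2^2$, one comparison between the centres of two opposite faces of a box containing $a$ identifies a half of the box containing $a$. After $k$ halvings of each coordinate, the centre of the box is within $2^{-k}/2$ of $a$. This is equality in (1) with $\delta=0$ and $M=2^{kd}$.

## 4 Lower bounds in terms of fitness evaluations

To count evaluations instead of comparisons, it suffices to bound $M$.

**Corollary 3.** *Suppose that an algorithm on $[0,1]^d$ reaches precision $\epsilon$ with probability at least $1-\delta$ after $m$ evaluations, for every $fit\in Fit$.*

- *If epoch $i$ evaluates a prescribed number $\lambda_i$ of points and reports only a subset of them, then $\epsilon\ge\frac12\big((1-\delta)/2^m\big)^{1/d}$.*
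- *If the algorithm learns only the ranking of all visited points, with ties broken by order of evaluation, then $\epsilon\ge\frac12\big((1-\delta)/m!\big)^{1/d}$.*

**Proof.** In the first case $M\le\prod_i2^{\lambda_i}=2^m$. In the second, use one epoch per evaluation. The $i$-th point has at most $i$ possible ranks, so $M\le m!$. Apply (1). $\square$

If ties are reported, the $i$-th point has at most $2i-1$ positions, and $m!$ becomes $\prod_{i\le m}(2i-1)$. The ranking bound leaves room for superlinear convergence. The constructions that exploit this room [11, Theorems 4 and 5] are separate from the entropy theorem and are not revisited here.

## 5 Conclusion

Receiving the true answers instead of random ones multiplies the probability of any outcome by at most the number of answer sequences. Summing this inequality over a packing gives the entropy theorem, and integrating it over the domain gives the bound for areas. Both arguments apply directly to randomized algorithms with arbitrary memory.
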